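# Fast-Forwarding Backward Induction at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward induction solves a time-homogeneous Markov decision process (MDP) with horizon $H$ in $H$ steps. When $H$ is written in binary, exact planning is EXPTIME-complete. We determine how the worst-case cost of approximate planning depends on the accuracy. Our method replaces a batch of $\ell$ consecutive steps by one discounted MDP and one decision rule. With $S$ states and arbitrary rewards of unit range, it loses $O(S^2\ell\log(2H/\ell))$ over the whole episode, whereas classical estimates for such schemes have order $\sqrt{H\ell}$. With nonnegative rewards, doubling the batch length gives a $(1-\varepsilon)$-optimal policy with $\widetilde O(S^3/\varepsilon)$ batches for every horizon. The running time is $\varepsilon^{-1}\operatorname{poly}(L,\log(1/\varepsilon))$ on inputs of length $L$. The exponent of $1/\varepsilon$ is optimal in both bounds: a six-state MDP requires $\Omega(1/\varepsilon)$ batches, and time $\varepsilon^{-(1-\delta)}\operatorname{poly}(L)$ would refute the Strong Exponential Time Hypothesis. The main tool is a curvature bound for averaged Bellman iterations, proved by counting collisions between two independent trajectories.

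## 1 Introduction

Planning in a known model is a basic subroutine of reinforcement learning (RL). In a finite-horizon tabular MDP, it is normally done by backward induction, which computes a value vector and a decision rule for each of the $H$ steps.

When the transitions and rewards do not depend on time, the horizon occupies only $\log H$ bits of the input, so backward induction takes exponential time. The complexity of this problem was left open by Papadimitriou and Tsitsiklis (1987). Tseng (1990) gave a faster algorithm under a stability assumption, and Balaji et al. (2019) proved that the exact problem is EXPTIME-complete. These results do not determine the cost of finding a near-optimal policy.

That cost matters for long-horizon learning. The number of episodes needed to learn a near-optimal policy can be made independent of $H$ (Li et al., 2021; Zhang et al., 2022), but a policy produced by backward induction still consists of $H$ rules. We study policies that change their rule less often.

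**Definition 1.1 (Batched policy).** A *decision rule* maps states to actions. A *batch* is an interval of steps within an episode during which one decision rule is used. A policy has $B$ batches if its steps can be partitioned into $B$ such intervals. It is represented by the $B$ rules and the lengths of their intervals.

A natural way to choose the rule for a batch of length $\ell$ is to solve a discounted MDP whose effective horizon has order $\ell$. This replaces a fixed duration by a geometric one. Over $H/\ell$ batches, the durations fluctuate by order $\sqrt{H\ell}$, which is also the order of the classical error estimate (Crandall and Liggett, 1971). That estimate calls for $1/\varepsilon^2$ batches to reach error $\varepsilon H$. We ask:

> *How much computation, and how many batches, does $\varepsilon$-optimal planning require when the horizon is arbitrary?*

We show that both answers are $1/\varepsilon$, up to logarithmic factors and polynomial factors in the input size.

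**Our contributions.** There are three main results.

**Planning with equal batches.** For arbitrary rewards of unit range and any $\ell\le H$, we compute a policy that changes its rule only at multiples of $\ell$ and loses $O(S^2\ell\log(2H/\ell))$ in total (Corollary 3.2). No mixing, aperiodicity, or gap assumption is needed.

**Planning with doubling batches.** For nonnegative rewards, we compute a policy that attains a $1-\varepsilon$ fraction of the optimal value from every state. The number of batches and the number of discounted MDPs solved are both $\widetilde O(S^3/\varepsilon)$, independently of $H$ (Theorem 3.3). The bit complexity is nearly linear in $1/\varepsilon$ (Proposition 4.1).

**Matching lower bounds.** The exponent of $1/\varepsilon$ cannot be lowered. For the number of batches, this holds unconditionally (Theorem 4.2). For running time, it holds under the Strong Exponential Time Hypothesis (Theorem 4.3).

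**Technical novelty.** The error of one batch is controlled by second differences of the computed value vectors (Lemma B.3). The difficulty is to sum these differences when the greedy rule may change at every iteration. Convexity of the Bellman operator gives a Markov chain along which the normalized increments form a supermartingale and their decreases form a submartingale. We run two independent copies of this chain and track the smaller of their two increments. Its expectation drops whenever the copies meet at a state whose increment is decreasing. Since there are only $S$ states, such meetings are frequent, and the decrease at iteration $j$ is at most $O(S/j)$ times the largest initial increment (Lemma B.2).

## 2 Problem Formulation

**Finite-horizon tabular MDP.** The state space $\mathcal S$ has $S$ elements, and the action space $\mathcal A$ is finite. The transition kernel $P(\cdot\mid s,a)$ and reward $r(s,a)$ do not depend on time. An episode has states $X_0,\ldots,X_H$, and a reward is collected at each step $t=0,\ldots,H-1$. Inequalities, quotients, and maxima of vectors are coordinatewise.

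For a decision rule $\pi$, let $P_\pi$ and $r_\pi$ be its transition matrix and reward vector. Define
$$
T_\pi v=r_\pi+P_\pi v,\qquad Tv=\max_\pi T_\pi v .
$$
A rule is *greedy* for $v$ if $T_\pi v=Tv$. The optimal $h$-step value is $V_h=T^h0$. We write $V_H^\Pi$ for the value of an $H$-step policy $\Pi$.

We assume $r\ge0$. For additive guarantees this is no restriction, since adding a constant to $r$ shifts all policy values equally. Time-bounded reachability is the special case in which $r(s,a)$ is the probability of entering an absorbing goal from a non-goal state. In Theorem 3.1 we also allow rows of $P$ to sum to less than one, with the missing mass ending the episode.

**Bellman operators.** We call $F$ a *Bellman operator* if
$$
Fv=\max_\pi\,(g_\pi+G_\pi v)
$$
over a finite family of vectors $g_\pi\ge0$ and substochastic matrices $G_\pi$, and for each $v$ a single $\pi$ attains the maximum in all coordinates. Both $T$ and $T_\pi$ are examples. Every Bellman operator is monotone, coordinatewise convex, and nonexpansive in $\|\cdot\|_\infty$. It also satisfies
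$$
F(cv)\le cFv,\qquad F(v/c)\ge (Fv)/c\qquad(c\ge1). \tag{1}
$$

**Discounted subproblems.** For a batch length $\ell\ge1$, define the residuals
$$
\rho(v)=\ell(Tv-v),\qquad \rho_\pi(v)=\ell(T_\pi v-v).
$$
Let $Rx$ be the unique solution $y$ of
$$
y=x+2\rho(y),\quad\text{equivalently}\quad y=(1-\gamma)x+\gamma Ty,\qquad \gamma=\frac{2\ell}{2\ell+1}. \tag{2}
$$
This is the optimal value of the $\gamma$-discounted MDP with kernel $P$ and reward $(1-\gamma)x(s)+\gamma r(s,a)$. A discounted MDP can be solved by linear programming, and one decision rule is optimal from all states (Puterman, 1994). Hence $R$ is a Bellman operator, with matrices $(1-\gamma)(I-\gamma P_\pi)^{-1}$.

## 3 Fast Planning Framework

### 3.1 Planning with Equal Batches

We first fix the batch length $\ell$. A *stage* of $k$ batches starts from a vector $x_0=x$ and computes
$$
y_j=Rx_j,\qquad x_{j+1}=\tfrac12(x_j+y_j),\qquad j=0,\ldots,k. \tag{3}
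$$
It returns $y_k$ and, for each $j<k$, a rule $\pi_j$ that is greedy for $y_j$. As in backward induction, the rules are played in reverse order, starting with $\pi_{k-1}$.

**Theorem 3.1 (Accuracy of a stage).** *Suppose that $x>0$ and $0\le\rho(x)\le\theta x$, where $0<\theta\le2S/k$ and*
$$
E:=2200\,S^2\theta\,(1+\ln k)\le1 .
$$
*Then*
$$
e^{-E}y_k\;\le\;T_{\pi_{k-1}}^\ell\cdots T_{\pi_0}^\ell x\;\le\;T^{k\ell}x\;\le\;e^{E}y_k. \tag{4}
$$
*Moreover, $x\le y_0\le\cdots\le y_k$ and $0\le\rho(y_k)\le(S/k)y_k$. The conclusions still hold if the rules are only approximately greedy, in the sense that*
$$
\rho_{\pi_j}(y_j)\ge\rho(y_j)-(\theta/k)y_j. \tag{5}
$$

The proof is given in Appendix B. Starting from a constant vector yields an additive guarantee.

**Corollary 3.2 (Additive loss).** *Suppose that the rewards lie in an interval of length one. Let $1\le\ell\le H$ and $k=\lfloor H/\ell\rfloor$. By solving at most $k+1$ discounted MDPs, one obtains a policy $\Pi$ that changes its rule only at multiples of $\ell$ and satisfies*
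$$
\|V_H-V_H^\Pi\|_\infty=O\bigl(S^2\ell\log(2H/\ell)\bigr).
$$
*One also obtains an estimate of $V_H$ with the same error bound.*

Thus, apart from the factor $S^2$ and a logarithm, the loss over the entire episode is no larger than the reward at stake in a single batch.

### 3.2 Planning with Doubling Batches

An additive guarantee is weak when rewards are sparse and $V_H\ll H$. To obtain a relative guarantee, we use the bound on $\rho(y_k)$ in Theorem 3.1. It shows that the output of a stage is a valid input for a stage whose batches are twice as long.

First delete every state from which no positive reward can be reached. This leaves the values of the other states unchanged under every policy and ensures that $V_S>0$. For $\varepsilon\in(0,1/2]$, set
$$
k=\bigl\lceil C S^3\varepsilon^{-1}\ln^2(S/\varepsilon)\bigr\rceil,
$$
where $C$ is a sufficiently large absolute constant.

**Theorem 3.3 (Relative loss).** *For every MDP with nonnegative rewards and every horizon $H$, Algorithm 1 returns a policy $\Pi$ and a vector $\widehat V$ such that*
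$$
V_H^\Pi\ge(1-\varepsilon)V_H,\qquad |\widehat V-V_H|\le\varepsilon V_H .
$$
*The number of batches of $\Pi$ and the number of discounted MDPs solved are $O(S^3\varepsilon^{-1}\log^3(S/\varepsilon))$.*

The proof is given in Appendix C.

**Algorithm 1: Planning with doubling batches**

1. If $H\le k$, return the result of backward induction.
2. If $k<H<k^3$, set $\ell=1$, $n=k$, and $x=V_k$. Let $\Pi$ be the $k$-step policy found by backward induction.
3. If $H\ge k^3$, set $\ell=\lfloor H/k^3\rfloor$, $\lambda=k\ell$, and $n=k\lambda$. Solve $x=\frac{\lambda}{\lambda+1}Tx$. Let $\Pi$ play a rule that is greedy for $x$ for $n$ steps.
4. While $n+\ell\le H$:
   - Set $k'=\min\{k,\lfloor(H-n)/\ell\rfloor\}$.
   - Run a stage of $k'$ batches from $x$, and place its batches in front of $\Pi$.
   - Set $x\leftarrow y_{k'}$ and $n\leftarrow n+k'\ell$. Then set $\ell\leftarrow2\ell$.
5. Extend the last batch of $\Pi$ by $H-n$ steps. Return $\Pi$ and $\widehat V=x$.

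## 4 Computational Cost

**Computational convention.** Probabilities and rewards are rational, and $H$ is written in binary. Let $L$ be the total encoding length of the MDP and the horizon. Running times count bit operations.

### 4.1 Cost of Batched Planning

**Proposition 4.1 (Running time).** *The guarantees of Theorem 3.3 can be achieved deterministically in time $\varepsilon^{-1}\operatorname{poly}(L,\log(1/\varepsilon))$. Those of Corollary 3.2 can be achieved in time $(H/\ell)\operatorname{poly}(L)$.*

Exact iterates could grow in bit length at every batch. Appendix D shows that $O(L+\log(1/\varepsilon))$ bits suffice throughout.

### 4.2 Matching Lower Bounds

Both lower bounds already hold for reachability probabilities with additive error $\varepsilon$. Since probabilities are at most one, this is a weaker requirement than the guarantee of Theorem 3.3.

**Theorem 4.2 (Number of batches).** *For every sufficiently small $\varepsilon$, there is a reachability problem with six states, two actions, and horizon $\Theta(1/\varepsilon)$ in which every policy within $\varepsilon$ of optimal has $\Omega(1/\varepsilon)$ batches. This remains true if decision rules may be randomized.*

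The Strong Exponential Time Hypothesis (SETH) states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$ (Impagliazzo and Paturi, 2001).

**Theorem 4.3 (Running time).** *Assume SETH and fix $\delta\in(0,1)$. The following hold even for MDPs with two actions.*

1. *No algorithm approximates the optimal $H$-step reachability probability within $\varepsilon$ in time $\varepsilon^{-(1-\delta)}\operatorname{poly}(L)$.*
2. *For rewards in $[0,1]$, no algorithm approximates $V_H$ within a given additive error $\eta$ in time $(H/\eta)^{1-\delta}\operatorname{poly}(L)$.*

Both theorems are proved in Appendix E.

## 5 Representative Applications

### 5.1 Model-Based RL with Long Horizons

Suppose that the rewards are known and nonnegative and that the optimal value is at most one. Suppose also that a learner has built, from transition counts, an empirical MDP that evaluates every Markov policy within $\varepsilon$. This is the approach of Li et al. (2021) in the generative-model setting.

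Running Algorithm 1 on the empirical MDP gives a policy whose true loss is at most $2\varepsilon+\varepsilon(1+\varepsilon)\le4\varepsilon$. With $N$ samples, each count occupies $O(\log N)$ bits. Once the counts are available, the planning time is therefore polylogarithmic in $N$ and $H$ and nearly linear in $1/\varepsilon$.

### 5.2 Continuous-Time MDPs

Consider transition rates $q(s'\mid s,a)$ with total exit rate at most $\Lambda$, an absorbing goal, and a deadline $\tau$. When actions may depend on the current time, the optimal reachability probability solves $\dot v=\Psi(v)$, starting from the indicator of the goal (Miller, 1968), where
$$
\Psi(v)(s)=\max_a\sum_{s'}q(s'\mid s,a)\bigl(v(s')-v(s)\bigr).
$$

Take $H=\lceil(1+\Lambda\tau)^2/\varepsilon\rceil$. Then $I+(\tau/H)\Psi$ is the Bellman operator of a discrete reachability problem. On $[0,1]^S$, the map $\Psi$ is bounded by $\Lambda$ and is $2\Lambda$-Lipschitz, so each discrete step has error at most $(\Lambda\tau/H)^2$. By nonexpansiveness, the total error is at most $\varepsilon$. The same estimate holds for any fixed sequence of rules.

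Algorithm 1 therefore returns a $3\varepsilon$-optimal scheduler with $\widetilde O(S^3/\varepsilon)$ switching times. Its running time is nearly linear in $1/\varepsilon$ and polylogarithmic in $\Lambda\tau$.

### 5.3 Constraints and General Utilities

Fix an initial distribution, and let $\mu^\Pi(s,a)$ be the expected number of visits to $(s,a)$ under $\Pi$. Let $K_\ell$ be the convex hull of these vectors over policies that change their rule only at multiples of $\ell$. For any policy $\Pi$, the minimax theorem and Corollary 3.2 give
$$
\min_{\mu\in K_\ell}\|\mu^\Pi-\mu\|_1
=\max_{\|r\|_\infty\le1}\ \min_{\mu\in K_\ell}\langle r,\mu^\Pi-\mu\rangle
=O\bigl(S^2\ell\log(2H/\ell)\bigr).
$$
Thus a mixture of policies with $\widetilde O(S^2/\varepsilon)$ batches each matches the visitation frequencies of $\Pi$ within $\varepsilon$ in $\ell_1$. It preserves all bounded linear constraints and Lipschitz utilities of those frequencies simultaneously, up to $O(\varepsilon)$.

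## 6 Conclusion

In time-homogeneous tabular MDPs, the worst-case running time and number of batches for $\varepsilon$-optimal planning both scale as $1/\varepsilon$, up to logarithmic factors and polynomial factors in the input size. The lower bound on running time assumes SETH. We have not determined the optimal dependence on $S$. Also, our hard instances have $H$ close to $1/\varepsilon$, so a better exponent remains possible under the promise that $H$ is much larger, and in continuous time.

---

Appendix A reviews related work. Appendix B proves Theorem 3.1 and Corollary 3.2, and Appendix C proves Theorem 3.3. Appendix D treats rounding, and Appendix E proves the lower bounds.

## A Related Work

**Complexity of finite-horizon planning.** Balaji et al. (2019) study exact optimality, where values can have exponentially many bits. Sidford et al. (2018) give approximation algorithms whose running time is polynomial in $H$. Chatterjee and Ibsen-Jensen (2012) show that, for reachability with fair-coin transitions, $\varepsilon$-optimal counter-based strategies need $\Theta(S+\log\log(1/\varepsilon))$ bits of memory. Such a counter can take exponentially many values, with a separate rule for each. We bound the number of rule changes and the time needed to find them.

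**Horizon-free RL.** Jiang and Agarwal (2018) asked how sample complexity depends on the horizon. The horizon-free guarantees of Li et al. (2021) and Zhang et al. (2022) rely on comparisons between stationary and nonstationary policies and between different horizons. For example, Li et al. compare discounted and finite-horizon values within a factor $\exp(O(S\log S))$. Lemma B.1 is a one-step comparison of this type. It is also a controlled, multiplicative analogue of the bound $S/t$ on the probability that a hitting time equals $t$ (Norris et al., 2017).

**Implicit discretization.** Equation (2) is an implicit Euler step, and replacing a deadline by a sequence of memoryless durations is the randomization technique of Carr (1998). For general nonexpansive operators, $k$ such steps have normalized error $O(k^{-1/2})$ (Crandall and Liggett, 1971). Vigeral (2010) develops the connection with dynamic programming. Rulla (1996) obtains order $k^{-1}$ for subgradient flows in Hilbert spaces, a structure that Bellman operators generally lack. The averaging in (3) is the Krasnoselskii–Mann iteration, whose dimension-free residual bound also has order $k^{-1/2}$ (Baillon and Bruck, 1996). Convex potentials weighted by the law of a backward chain are familiar from consensus dynamics (Touri and Nedić, 2014). Lemma B.2 uses a two-trajectory potential of this kind to control second differences.

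**Continuous-time MDPs.** Fearnley et al. (2016) give schemes whose cost is sublinear in $1/\varepsilon$ but polynomial in $\Lambda\tau$. Section 5.2 complements these by allowing $\Lambda\tau$ to be exponentially large.

**Lower-bound techniques.** Encoding assignments by residues modulo primes goes back to Stockmeyer and Meyer (1973). Chatterjee and Ibsen-Jensen (2012) use cycles of prime length to force long periods in optimal MDP strategies. We combine the residue encoding with potential-based reward shaping (Ng et al., 1999).

## B Proofs of Theorem 3.1 and Corollary 3.2

We begin with two properties of increasing orbits. Let $F$ be a Bellman operator on at most $S$ states, and suppose that $0\le x_0\le Fx_0$. Write
$$
x_{j+1}=Fx_j,\qquad d_j=x_{j+1}-x_j .
$$
Monotonicity gives $d_j\ge0$. Let $(g_j,G_j)$ attain the maximum at $x_j$. Since $Fv\ge g_j+G_jv$ for all $v$, with equality at $x_j$,
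$$
G_jx_j\le x_{j+1},\qquad G_jd_j\le d_{j+1},\qquad d_j\le G_jd_{j-1}. \tag{6}
$$
The last inequality requires $j\ge1$.

The Markov chains below run in decreasing order of $j$. Missing transition mass goes to an absorbing state at which every vector is defined to be zero.

**Lemma B.1 (Growth).** *For every $n\ge1$, we have $n\,d_{n-1}\le Sx_n$.*

*Proof.* Fix a state $s$. Let $Z_n=s$, and draw $Z_j$ from $G_j(Z_{j+1},\cdot)$ for $j=n-1,\ldots,1$. By (6), $x_j(Z_j)$ is a nonnegative supermartingale, and $\mathbb E\,d_{j-1}(Z_j)\ge d_{n-1}(s)$ for $1\le j\le n$. Therefore
$$
n\,d_{n-1}(s)\le\sum_{u\in\mathcal S}\mathbb E\sum_{j=1}^n d_{j-1}(u)\,\mathbb I\{Z_j=u\}.
$$
If the chain visits $u$, let $\tau_u$ be the index of its first visit, that is, the largest $j$ with $Z_j=u$. The inner sum is at most
$$
\sum_{j=1}^{\tau_u}d_{j-1}(u)\le x_{\tau_u}(u)=x_{\tau_u}(Z_{\tau_u}).
$$
If there is no visit, the inner sum is zero. By optional stopping, its expectation is at most $x_n(s)$. Summing over $u$ proves the claim. ∎

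**Lemma B.2 (Curvature).** *Suppose in addition that every matrix defining $F$ has diagonal entries at least $1/2$, that $x_0>0$, and that $d_0\le Dx_0$ with $0<D\le1/2$. Then $d_j\le Dx_j$ for all $j$. The vectors $c_j=(d_{j-1}-d_j)/x_j$, $j\ge1$, satisfy*
$$
\max_s c_j(s)\le\frac{6SD}{j}, \tag{7}
$$
$$
\sum_{j=1}^k\|c_j\|_\infty\le13S^2D(1+\ln k)+SkD^2. \tag{8}
$$

*Proof.* Applying $F^j$ to $x_1\le(1+D)x_0$ and using (1) gives $d_j\le Dx_j$. Define
$$
f_j=\frac{d_j}{x_j},\qquad Q_j(s,s')=\frac{G_j(s,s')\,x_j(s')}{x_{j+1}(s)} .
$$
Then $0\le f_j\le D$. By (6), $Q_j$ is substochastic, and its diagonal entries are at least $1/(2(1+D))\ge1/3$. From (6) and $x_j\le x_{j+1}$ we also obtain
$$
Q_jf_j\le f_{j+1},\qquad c_{j+1}\le f_j-f_{j+1},\qquad c_{j+1}\le Q_jc_j. \tag{9}
$$
Again, the last inequality requires $j\ge1$. It shows that $m_j=\max_s c_j^+(s)$ is nonincreasing, where $z^+=\max\{z,0\}$.

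Fix $n$ with $m_n>0$. Start two independent chains $Z$ and $Z'$ at index $n$ from a state that maximizes $c_n$, and move them with $Q_{n-1},\ldots,Q_0$. Let $\mu_j(s)=\mathbb P(Z_j=s)$ and
$$
\Phi_j=\mathbb E\min\{f_j(Z_j),f_j(Z'_j)\}\in[0,D].
$$

Condition on $(Z_{j+1},Z'_{j+1})=(s,s')$, and write $U=f_j(Z_j)$ and $U'=f_j(Z'_j)$. By (9),
$$
\mathbb E\min\{U,U'\}\le\min\{\mathbb EU,\mathbb EU'\}\le\min\{f_{j+1}(s),f_{j+1}(s')\}.
$$
When $s=s'\in\mathcal S$, this bound improves. With probability at least $1/3$, independently of $U$, the second chain stays at $s$, and then $U'=f_j(s)$. Jensen's inequality and (9) give
$$
\begin{aligned}
\mathbb E\min\{U,U'\}&=\mathbb EU'-\mathbb E(U'-U)^+\\
&\le f_{j+1}(s)-\tfrac13\bigl(f_j(s)-\mathbb EU\bigr)^+\\
&\le f_{j+1}(s)-\tfrac13c_{j+1}^+(s).
\end{aligned}
$$
Averaging over $(s,s')$ yields $\Phi_{j+1}-\Phi_j\ge\frac13\sum_s\mu_{j+1}(s)^2c_{j+1}^+(s)$. Summing over $j=0,\ldots,n-1$,
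$$
\sum_{j=1}^n\sum_s\mu_j(s)^2c_j^+(s)\le3D. \tag{10}
$$

On the other hand, iterating the last inequality of (9) gives $m_n\le\sum_s\mu_j(s)c_j^+(s)$ for $1\le j\le n$. By Cauchy–Schwarz,
$$
m_n^2\le\Bigl(\sum_s c_j^+(s)\Bigr)\Bigl(\sum_s\mu_j(s)^2c_j^+(s)\Bigr)\le Sm_j\sum_s\mu_j(s)^2c_j^+(s).
$$
Dividing by $m_j>0$ and using (10), we find
$$
m_n^2\sum_{j=1}^n\frac1{m_j}\le3SD. \tag{11}
$$
Suppose that $n$ is the first index at which (7) fails. Then the left side of (11) is at least
$$
m_n^2\,\frac{n(n-1)}{12SD}+m_n>3SD\,\frac{n-1}{n}+\frac{6SD}{n}>3SD,
$$
a contradiction. This proves (7).

Finally,
$$
-c_j=f_j-\frac{f_{j-1}}{1+f_{j-1}}\le f_j-f_{j-1}+D^2 .
$$
For each state $s$, this inequality and (7) give
$$
\sum_{j=1}^k|c_j(s)|=2\sum_{j=1}^kc_j^+(s)-\sum_{j=1}^kc_j(s)\le12SD(1+\ln k)+D+kD^2.
$$
Summing over $s$ proves (8). ∎

The next lemma converts small second differences into an accurate batch.

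**Lemma B.3 (One batch).** *Let $y>0$ satisfy $\rho(y)\le y/2$. Let $y^-$ and $y^+$ be vectors, $\pi$ a decision rule, and $\delta\ge0$. Suppose that each of*
$$
y^+-y,\qquad y-y^-,\qquad\rho(y^+),\qquad\rho(y^-),\qquad\rho_\pi(y)
$$
*differs from $\rho(y)$ by at most $\delta y$ in every coordinate. Then*
$$
y^+-10\delta y\le T_\pi^\ell y\le T^\ell y\le y^++4\delta y .
$$

*Proof.* Let $\beta=1+1/(2\ell)$, so that $\beta^\ell<2$. Since $r\ge0$, every rule $\sigma$ satisfies $P_\sigma y\le Ty\le\beta y$. Hence $P_\pi^iy\le2y$ for $i\le\ell$, and $T(v+cy)\le Tv+c\beta y$ for all $v$ and all $c\ge0$.

For the upper bound, let $z_i=y+(i/\ell)(y^+-y)$ for $0\le i\le\ell$. Convexity of $\rho$ gives
$$
\rho(z_i)\le\rho(y)+\delta y\le y^+-y+2\delta y .
$$
Thus $Tz_i\le z_{i+1}+(2\delta/\ell)y$ for $i<\ell$. By induction,
$$
T^\ell y\le y^++\frac{2\delta}{\ell}\sum_{i<\ell}\beta^iy\le y^++4\delta y .
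$$

For the lower bound, let $u=y-y^-$. Then
$$
\ell(P_\pi u-u)=\rho_\pi(y)-\rho_\pi(y^-)\ge\rho_\pi(y)-\rho(y^-)\ge-2\delta y .
$$
Applying powers of $P_\pi$ and summing gives $P_\pi^iu\ge u-4\delta y$ for $i\le\ell$. Since $\rho_\pi(y)\ge u-2\delta y$, it follows that $P_\pi^i\rho_\pi(y)\ge u-8\delta y$. Therefore
$$
T_\pi^\ell y=y+\frac1\ell\sum_{i<\ell}P_\pi^i\rho_\pi(y)\ge y+u-8\delta y\ge y^+-10\delta y. \qquad ∎
$$

**Proof of Theorem 3.1.** The assumption $E\le1$ implies $\theta\le1/4$. The map $v\mapsto(1-\gamma)x+\gamma Tv$ is a monotone contraction with fixed point $y_0$. It maps $x$ to a vector at least $x$, because $\rho(x)\ge0$. For $c=1/(1-2\theta)$, it maps $cx$ to a vector at most $cx$, because (1) gives
$$
x+2\rho(cx)\le(1+2c\theta)x=cx .
$$
Consequently,
$$
x\le y_0\le cx\le(1+4\theta)x. \tag{12}
$$

The sequence $(x_j)$ is an orbit of the Bellman operator $F=(I+R)/2$, whose matrices have diagonal entries at least $1/2$. By (12), Lemma B.2 applies with $D=2\theta$. Equations (2) and (3) give
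$$
y_j=x_j+2d_j\ge x_{j+1},\qquad 0\le\rho(y_j)=d_j\le y_j/2 .
$$
The sequence $(y_j)$ is nondecreasing because $R$ is monotone. Lemma B.1 gives $(k+1)d_k\le Sx_{k+1}\le Sy_k$, which proves the bound on $\rho(y_k)$.

Let $\kappa_j=\|c_j\|_\infty$ for $j\ge1$, and let $\kappa_0=D$. We have
$$
y_{j+1}-y_j-d_j=2(d_{j+1}-d_j),\qquad y_j-y_{j-1}-d_j=d_j-d_{j-1},
$$
where the second identity requires $j\ge1$. Together with (5), these show that Lemma B.3 applies to $(y^-,y,y^+)=(y_{j-1},y_j,y_{j+1})$ and $\pi_j$, with
$$
\delta_j=\kappa_j+2\kappa_{j+1}+\theta/k .
$$
For $j=0$, we take $y^-=y_0$, which is admissible because $d_0\le\kappa_0y_0$. By (8) and $k\theta\le2S$,
$$
\sum_{j<k}\delta_j\le3\theta+78S^2\theta(1+\ln k)+12Sk\theta^2\le105S^2\theta(1+\ln k).
$$
In particular, every $\delta_j$ is at most $1/20$. Since $y_j\le y_{j+1}$ and $1-z\ge e^{-2z}$ on $[0,1/2]$, Lemma B.3 yields
$$
e^{-20\delta_j}y_{j+1}\le T_{\pi_j}^\ell y_j\le T^\ell y_j\le e^{4\delta_j}y_{j+1}.
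$$
Compose these inequalities using monotonicity and (1), starting from $e^{-4\theta}y_0\le x\le y_0$. Since $4\theta+20\sum_j\delta_j\le E$, we obtain (4). ∎

**Proof of Corollary 3.2.** Shift the rewards into $[0,1]$. Take $x=H\mathbf 1$ and $\theta=1/k$. Since $P$ is stochastic, $0\le\rho(x)\le\ell\mathbf 1\le\theta x$. Also, $H/k\le2\ell$, so $EH=O(S^2\ell\log(2H/\ell))$.

If $E>1$, any stationary policy and the estimate zero have error at most $H\le EH$.

Otherwise, run one stage and extend its last batch to the end of the episode. Let $J$ be the reward collected by this policy in the first $k\ell$ steps, in expectation. The two middle terms of (4) are $J+H\mathbf 1$ and $V_{k\ell}+H\mathbf 1\le2H\mathbf 1$. Hence both $J$ and $y_k-H\mathbf 1$ are within $4EH$ of $V_{k\ell}$. The remaining steps change any value by at most $\ell$. ∎

## C Proof of Theorem 3.3

We may assume that $H>k\ge6S$. Applying Lemma B.1 to $T$ with $x_0=0$ gives $V_n\le(1+S/(n-S))V_{n-1}$ for $n>S$. It follows that
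$$
V_{h+i}\le(1+2S/h)^iV_h\qquad(h\ge2S,\ i\ge0). \tag{13}
$$
The same inequality holds for $V_h^\sigma=T_\sigma^h0$, for any rule $\sigma$.

**Initialization.** Let $x^\circ$, $n_0$, and $\ell_0$ be the values of $x$, $n$, and $\ell$ before the loop. Let $J^\circ$ be the value of the initial $n_0$-step policy. We claim that
$$
x^\circ>0,\qquad0\le\ell_0(Tx^\circ-x^\circ)\le(2S/k)x^\circ,\qquad J^\circ\ge e^{-1/k}x^\circ. \tag{14}
$$

In Step 2, we have $J^\circ=x^\circ=V_k\ge V_S>0$, and the residual bound follows from (13).

In Step 3, let $\alpha=\lambda/(\lambda+1)$. Then $x^\circ\ge\alpha^SV_S>0$ and $\ell_0(Tx^\circ-x^\circ)=x^\circ/k$. If $\sigma$ is the chosen greedy rule, then
$$
x^\circ=\sum_{t\ge0}\alpha^{t+1}P_\sigma^tr_\sigma=\sum_{h\ge0}(1-\alpha)\alpha^hV_h^\sigma .
$$
Since $n_0=k\lambda$, we have $2S/n_0\le1/(2\lambda)$ and $\alpha^{n_0}\le2^{-k}$. Using monotonicity for $h<n_0$ and (13) for $h\ge n_0$,
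$$
x^\circ\le\Bigl[1+\alpha^{n_0}\sum_{i\ge0}(1-\alpha)\alpha^i\Bigl(1+\frac1{2\lambda}\Bigr)^i\Bigr]J^\circ .
$$
The series equals $2$, so the bracket is at most $1+2^{1-k}\le e^{1/k}$. This proves (14).

**The stages.** Apply Theorem 3.1 to each stage with $\theta=2S/k$. Its error parameter is at most
$$
E_*=4400S^3(1+\ln k)/k,
$$
which is at most one when $C$ is large. The first stage satisfies the hypotheses by (14). Every stage except possibly the last has $k$ batches, so it ends with $\rho(y_k)\le(S/k)y_k$. Doubling $\ell$ doubles $\rho$, and the next stage therefore satisfies the hypotheses as well.

Since $\ell_0\ge H/(2k^3)$, the number $M$ of stages is at most $2+3\log_2k$. This gives the stated bounds on the number of batches and discounted MDPs. Let $n$ now denote its final value. Composing (4) over the stages, and using (1), (14), and $r\ge0$, we obtain
$$
V_H^\Pi\ge e^{-1/k-ME_*}\widehat V,\qquad T^{n-n_0}x^\circ\le e^{ME_*}\widehat V. \tag{15}
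$$

**The remaining steps.** The initial batch length is at most $H/k$. A batch length obtained by doubling after a full stage is at most $2H/k$. When the loop ends, $H-n$ is smaller than one of these lengths, so $H-n\le2H/k$.

After Step 2, $T^{n-n_0}x^\circ=V_n$. After Step 3, $T^{n-n_0}x^\circ\ge V_{n-n_0}$ and $n_0\le H/k$. In both cases, $T^{n-n_0}x^\circ\ge V_h$ for some $h$ with $H-3H/k\le h\le H$. In particular, $h\ge H/2\ge2S$, and (13) gives $V_H\le e^{12S/k}V_h$.

With $\Gamma=ME_*+12S/k$, inequality (15) now yields
$$
e^{-\Gamma}\widehat V\le V_H^\Pi\le V_H\le e^{\Gamma}\widehat V .
$$
Finally, $\Gamma=O(S^3\log^2k/k)$, which is at most $\varepsilon/4$ when $C$ is large. Thus $V_H^\Pi\ge(1-\varepsilon)V_H$ and $|\widehat V-V_H|\le(\varepsilon/2)V_H$. ∎

## D Proof of Proposition 4.1

Call the vectors defined in exact arithmetic the *ideal* vectors. They do not depend on which rules are chosen. We compute close approximations to them and check that the resulting rules satisfy (5).

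Consider Algorithm 1. From each retained state, a simple path leads to a positive reward. Its probability times that reward is a product of distinct input entries, so $V_S\ge2^{-L}\mathbf 1$. By Appendix C, every ideal vector in the loop has entries between $2^{-S-L}$ and $2\|V_H\|_\infty=2^{O(L)}$. Set
$$
\omega=\frac{2^{-S-L}}{4Hk^2}.
$$

Let $N=O(k\log k)$ bound the number of vectors computed. Solve each subproblem exactly for its rounded input, and round every resulting vector to a dyadic grid of spacing $\Theta(\omega/N)$, at most $\omega/N$. The maps $T$ and $R$ are nonexpansive, and averaging does not increase the largest error. Each computed vector is therefore within $\omega$ of its ideal counterpart.

A rule $\pi$ that is greedy for a vector within $\omega$ of $y$ satisfies $T_\pi y\ge Ty-2\omega\mathbf 1$. In the loop, its residual error is at most $2H\omega\mathbf 1\le y/k^2$, so (5) holds. In Step 2, rounded backward induction loses at most $2k\omega\mathbf 1\le x^\circ/(2k)$, so (14) remains valid. In Step 3, we choose the rule before rounding. The final estimate has additional error at most $\omega\mathbf 1\le(\varepsilon/2)V_H$.

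In Step 1, we use exact arithmetic if $H<S$. Otherwise we round as in Step 2, and the error $2k\omega\mathbf 1$ is at most $\varepsilon V_H$.

All stored entries have $O(L+\log(1/\varepsilon))$ bits. Each discounted MDP is thus a linear program of size $\operatorname{poly}(L,\log(1/\varepsilon))$, and the first running-time bound follows.

For Corollary 3.2, the ideal vectors have entries between $H$ and $2eH$, and $\theta/k=1/k^2$. The same rounding applies, with $O(L)$ bits because $k\le H$. ∎

## E Proofs of Theorems 4.2 and 4.3

Both constructions first define an objective that depends only on the final state. The following lemma converts it into a reward objective or a reachability objective.

**Lemma E.1 (Encoding a final-state objective).** *Consider a transition kernel $P$, an initial state $s_0$, a horizon $H\ge2$, and a function $\chi:\mathcal S\to\{0,1\}$ with $\chi(s_0)=0$. Let $p(\Pi)=\mathbb E^\Pi\chi(X_H)$.*

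1. *There are rewards in $[0,1]$ for which $V_H^\Pi(s_0)=H/2+p(\Pi)/2$.*
2. *There is a reachability problem with two additional states in which $\Pi$ reaches the goal within $H$ steps with probability $a+b\,p(\Pi)$, where $a$ and $b$ do not depend on $\Pi$ and $b\ge1/(8H)$.*

*Both instances can be constructed in polynomial time.*

*Proof.* For $\alpha\in[0,1]$, define
$$
r_\alpha(s,a)=\tfrac12\Bigl(1+\alpha\sum_{s'}P(s'\mid s,a)\chi(s')-\chi(s)\Bigr)\in[0,1].
$$
For the first claim, use $r_1$. Its expected sum over the episode telescopes to $H/2+p(\Pi)/2$.

For the second claim, let $\alpha=1-1/H$. From $(s,a)$, enter an absorbing goal with probability $r_\alpha(s,a)/H$, enter an absorbing sink with probability $(1-r_\alpha(s,a))/H$, and otherwise move according to $P$. With expectations taken in the original process, whose actions we denote by $A_t$, the reachability probability is
$$
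\frac1H\sum_{t<H}\alpha^t\,\mathbb E^\Pi r_\alpha(X_t,A_t)=\frac{1-\alpha^H}{2}+\frac{\alpha^H}{2H}\,p(\Pi).
$$
The claim follows from $\alpha^H\ge1/4$. ∎

**Proof of Theorem 4.2.** Let $H=2m+1$ with $m\ge1$, and use the states $\{w,d,0,1\}$ and actions $\{0,1\}$. The process starts at $w$. At each step it moves from $w$ to $d$ with probability $1/H$ and otherwise stays at $w$. At $d$, action $a$ leads to state $a$. The states $0$ and $1$ then alternate deterministically. Let $\chi$ be the indicator of state $1$.

For $1\le t\le2m$, regardless of the policy,
$$
\mathbb P(X_t=d)=\frac{(1-1/H)^{t-1}}{H}\ge\frac1{3H}.
$$
At each such time, exactly one action at $d$ leads to $X_H=1$, and this action alternates with $t$. If $t$ and $t+1$ lie in the same batch, the probabilities of choosing the wrong action at these two times sum to one.

A policy with at most $m/2$ batches keeps at least $m/2$ of the pairs $(1,2),\ldots,(2m-1,2m)$ within a batch. Its value of $p$ is therefore below the optimum by at least $m/(6H)\ge1/18$. In the six-state reachability problem of Lemma E.1, its loss is at least $1/(144H)$. Taking $H$ to be the largest odd integer smaller than $1/(144\varepsilon)$ proves the theorem. ∎

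**Proof of Theorem 4.3.** Fix $q$, and consider a $q$-CNF formula with $n$ variables and $m=\operatorname{poly}(n)$ distinct clauses. Let $b=\lceil2\log_2n\rceil$, and divide the variables into $g=\lceil n/b\rceil$ groups of size at most $b$. By the prime number theorem, for large $n$ there are distinct primes $p_1,\ldots,p_g\in[2^b,2^{b+1}]$. They can be found in polynomial time. Set
$$
H=\prod_{i=1}^gp_i\le2^{(b+1)g}=2^{n+o(n)}.
$$

An integer $t$ encodes the assignment in which group $i$ receives the low-order bits of $t\bmod p_i$. By the Chinese remainder theorem, every assignment is encoded by some $t\in\{0,\ldots,H-1\}$. Whether this assignment satisfies a clause $K$ depends only on $t\bmod N_K$, where $N_K\le(4n^2)^q$ is the product of the primes of the groups that meet $K$.

For each clause $K$, create a deterministic cycle with states $(K,i)$, $i\in\mathbb Z/N_K\mathbb Z$, in which both actions increase $i$ by one. Let $\chi(K,i)=1$ exactly when the assignment encoded by $i$ satisfies $K$. Add an initial state $s_0$ with $\chi(s_0)=0$. At $s_0$, one action waits, and the other moves to $(K,0)$ for a uniformly random clause $K$. The instance has length $\operatorname{poly}(n)$.

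If the policy leaves $s_0$ at step $H-1-t$, its final state is $(K,t\bmod N_K)$. Hence $\max_\Pi p(\Pi)$ is the largest fraction of clauses that can be satisfied simultaneously. It equals one if the formula is satisfiable and is at most $1-1/m$ otherwise.

By Lemma E.1, satisfiability is decided by approximating the reachability probability within $\varepsilon=1/(20mH)$. It is also decided by approximating the reward value within $\eta=1/(5m)$. Either algorithm in the theorem would therefore solve $q$-SAT in time $2^{(1-\delta)n+o(n)}$ for every $q$, contradicting SETH. ∎
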